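\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\setlist{nosep}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\K}{\mathbb K}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\eos}{\text{\upshape\$}}
\newcommand{\eps}{\varepsilon}

\title{Simple Recurrent Neural Networks Can Multiply}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single-layer ReLU recurrent neural network (RNN) never multiplies two
activations. We show that the logits of such RNNs with bounded activations
are nevertheless closed under pointwise product: exactly, on strings of
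every length, and without delay. For a fixed alphabet and degree~$d$,
products of the logits of an $n$-neuron RNN need $\Theta(n^d)$ neurons in
the worst case. We also show that deep transitions can always be replaced
by a single layer. Consequently, every bounded network built from ReLU
recurrences and products between layers, such as a stack of unnormalized
linear attention layers with decay and gated ReLU blocks, computes the same
weighted language as a single-layer RNN. Without boundedness this fails,
but all next-token rankings can still be reproduced. Among continuous
piecewise analytic functions, exactly the splines can be eliminated in this
way.
\end{abstract}

\section{Introduction}

A recurrent neural network (RNN) used as a language model reads one token
per step, computes logits from its hidden state, and turns them into a
distribution over the next token. It thereby gives a weight to every
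string. \citet{chen} formalized the simplest model of this kind, with one
ReLU layer and rational weights, and proved that its consistency,
equivalence, minimization and best string problems are undecidable.

This model can add activations, scale them by constants and clip them at
zero. It has no operation that multiplies two of them. Many later
architectures are built around that operation, including linear attention
\citep{katharopoulos} and gated feedforward blocks \citep{shazeer}. One
would expect them to compute more weighted languages. A feedforward ReLU
network is piecewise linear and can only approximate a product. The error
can be reduced by adding layers \citep{yarotsky} or by running a recurrent
network for longer \citep{abadie}. Networks with products can also be
simulated with a polynomial slowdown \citep{ss94}, but a language model has
no spare steps. \citet{lizaire} prove that multiplicative recurrences
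cannot in general be replaced by nonlinearities that act only between
layers.

Weighted finite-state automata (WFSAs) suggest a different answer. They do
not multiply components of their state either, yet they are closed under
pointwise product \citep{schutzenberger}, a property that \citet{chen} list
among the reasons for their usefulness. The product automaton stores all
pairwise products of components from the start and keeps them up to date
by linear maps. ReLU RNNs can carry out the linear updates of a
probabilistic automaton \citep{svete}. The difficulty is to keep products
up to date when the factors themselves pass through ReLUs, and may be
simulating a Turing machine. To our knowledge, this has not been
considered before.

We ask whether multiplication adds anything to the model of \citet{chen},
and divide the question as follows:
\begin{itemize}
\item Products: Is the product of two logits again a logit of some RNN?
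\item Number of neurons: How large must that RNN be?
\item Depth and gating: Can a deep network with products be replaced by a
  single layer without them?
\item Other nonlinearities: Which operations besides products can be
  eliminated?
\end{itemize}
Table~\ref{tab} summarizes the consequences for weighted languages.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
Addition to the model & Bounded activations & Arbitrary activations\\
\hline
Layers and deep transitions & no new languages & no new languages\\
Products between layers & no new languages & new languages, no new rankings\\
Products on a cycle & new languages & new languages\\
$\tanh$ between layers & new languages & new languages\\
\hline
\end{tabular}
\caption{The effect of extending single-layer ReLU RNNs, over an alphabet
with at least two letters. A ranking orders the next tokens by probability
after each prefix.}
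\label{tab}
\end{table}

\section{Definitions and notations}
\label{sec:def}

Let $\Sigma$ be a nonempty finite alphabet, $\eps$ the empty string, and
$\Sigma_\eos=\Sigma\cup\{\eos\}$, where $\eos$ is a new symbol. We write
$\sigma(x)=\max(0,x)$, applied coordinatewise to vectors, and $[P]$ for the
number that is $1$ if $P$ holds and $0$ otherwise. Weights and coefficients
come from a field $\K$, which is $\Q$, as in \citet{chen}, or $\R$. Results
hold for both unless we name one.

\begin{definition}
An \emph{RNN} $R$ with $n$ neurons consists of $h_{-1}\in\K^n$,
$W\in\K^{n\times n}$, bias vectors $W'_a\in\K^n$ for $a\in\Sigma_\eos$,
$E\in\K^{\Sigma_\eos\times n}$ and $E'\in\K^{\Sigma_\eos}$. Its
\emph{state} $h\colon\Sigma^*\to\K^n$ is given by
\[
h(\eps)=\sigma(Wh_{-1}+W'_\eos),\qquad h(sa)=\sigma(Wh(s)+W'_a).
\]
Its \emph{logits} after $s$ are the entries of $Eh(s)+E'$. It computes the
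weighted language
\[
R(s_1\cdots s_k)=\prod_{t=0}^k
\operatorname{softmax}\bigl(Eh(s_1\cdots s_t)+E'\bigr)(s_{t+1}),
\qquad s_{k+1}=\eos,
\]
where $\operatorname{softmax}(y)(a)=e^{y(a)}/\sum_b e^{y(b)}$.
\end{definition}

Any nonnegative vector can serve as $h(\eps)$, by taking it as $W'_\eos$
with $h_{-1}=0$. We therefore specify $h(\eps)$ directly.

\begin{definition}
A \emph{score} of $R$ is a function $s\mapsto c\cdot h(s)+c_0$ with
$c\in\K^n$ and $c_0\in\K$. A function is a \emph{score} if it is a score of
some RNN. An RNN is \emph{bounded} if $h(\Sigma^*)$ is a bounded set.
\end{definition}

Scores are thus the functions that can occur as logits. By placing RNNs
side by side, any finitely many scores are scores of one RNN, which is
bounded if the given ones are.

Bounded RNNs have the same scores as networks with the saturated linear
activation $\sigma(x)-\sigma(x-1)$. One direction uses this formula, and
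the other scales the states into $[0,1]^n$. They therefore include the
Turing machine simulations of \citet{ss95}.

Any assignment of logits to prefixes defines a weighted language by the
formula above. If the logits are scores, an RNN computes this language. For
negative results we use the following converse. Let $f$ be bounded below,
give $\eos$ the logit $f$, and give every letter the logit $0$. The stopping
probability is bounded away from zero, so the weights of the resulting
language $L$ sum to~$1$. Any model computing $L$ must then generate each
prefix $u$ with probability $\sum_v L(uv)$. This determines its next-token
distributions and hence the differences of its logits. So if $f$ is not a
score, then no RNN computes~$L$.

\section{Products}

After the softmax has been applied, closure under pointwise product fails
for a simple arithmetic reason.

\begin{theorem}
Let $\K=\Q$. There are no RNNs $R_1,R_2,R_3$ over $\Sigma$ and $c\in\R$
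such that $R_1(s)R_2(s)=cR_3(s)$ for all~$s$.
\end{theorem}

\begin{proof}
Otherwise $R_1(a)R_2(a)R_3(\eps)=R_1(\eps)R_2(\eps)R_3(a)$ for a
letter~$a$. Let $q$ be a common denominator of the logits involved. Both
sides are rational functions over $\Q$ of $z=e^{1/q}$. This number is
transcendental, so the two rational functions coincide. At $z=1$ every
next-token distribution is uniform, and we obtain
$|\Sigma_\eos|^{-5}=|\Sigma_\eos|^{-4}$, which is false.
\end{proof}

A WFSA has no softmax. Its weight is a linear function of its state, so the
corresponding object for an RNN is a score. We start with an example in
which a score is squared.

\begin{example}
\label{ex:square}
Consider one neuron with $h(\eps)=0$ and
\[
h(sa)=\sigma\bigl(\tfrac12h(s)+\tfrac12\bigr),\qquad
h(sb)=\sigma\bigl(\tfrac12h(s)-\tfrac14\bigr).
\]
Let $u=h+h^2$. The argument $x$ of $\sigma$ always satisfies $1+x\geq0$, so
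\[
\sigma(x)+\sigma(x)^2=(1+x)\,\sigma(x)=\sigma(x+x^2).
\]
Moreover, $x+x^2$ is a quadratic polynomial in the previous value of $h$,
and hence an affine function of the previous values of $h$ and~$u$.
Explicitly,
\[
u(sa)=\sigma\bigl(\tfrac14u(s)+\tfrac34h(s)+\tfrac34\bigr),\qquad
u(sb)=\sigma\bigl(\tfrac14u(s)-\tfrac3{16}\bigr).
\]
No activations are multiplied here, but $u-h=h^2$ after every string.
\end{example}

In the example, the coefficient of $h(s)$ depends on the letter, which an
RNN does not permit. This is repaired by the standard device of one masked
copy per letter, as used for automata by \citet{svete}.

\begin{lemma}
\label{lem:switch}
Let $u\colon\Sigma^*\to\K^m$ be bounded, with $u(\eps)\geq0$ and
$u(sa)=\sigma(A_au(s)+c_a)$ for matrices $A_a$ and vectors~$c_a$. Then the
coordinates of $u$ are scores of a bounded RNN with $m|\Sigma|$ neurons.
\end{lemma}

\begin{proof}
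Let the integer $M$ exceed all entries of all vectors $A_au(s)+c_a$. For
each $b\in\Sigma$ take a block $u^b$ of $m$ neurons with
\[
u^b(sa)=\sigma\Bigl(A_b\sum_{b'\in\Sigma}u^{b'}(s)+c_b-M[a\neq b]\Bigr),
\]
where the last term is subtracted from every coordinate. Only the bias
depends on~$a$. Initialize one block with $u(\eps)$ and the others with~$0$.
By induction, $u^b(sa)=[a=b]\,u(sa)$ and $\sum_bu^b=u$.
\end{proof}

\begin{theorem}
\label{thm:product}
Let $R$ be a bounded RNN with $n$ neurons and let $d\geq1$. There is a
bounded RNN with at most
\[
|\Sigma|\cdot2^{\min(n,d)}\binom{n+d}{d}
\]
neurons whose scores include all polynomials of degree at most $d$ in the
scores of~$R$. In particular, the scores of bounded RNNs are closed under
pointwise product.
\end{theorem}

\begin{proof}
Let $x(\eps)=Wh_{-1}+W'_\eos$ and $x(sa)=Wh(s)+W'_a$, so that
$h=\sigma(x)$ and $x$ is bounded. Dividing $h_{-1}$ and all bias vectors by
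a positive integer divides $x$ and $h$ by it and leaves the set of scores
unchanged. We may thus assume that $x(s)\in[-1,1]^n$ for all~$s$.

For $\alpha\in\mathbb N^n$ and $T\subseteq\{1,\dots,n\}$, write
$x^\alpha=\prod_ix_i^{\alpha_i}$, $|\alpha|=\sum_i\alpha_i$ and
$x^T=\prod_{i\in T}x_i$. For each pair with $|\alpha|+|T|\leq d$, define
the following function of~$s$:
\begin{equation}
\label{eq:u}
u_{\alpha,T}=\sigma\bigl((1+x^\alpha)\,x^T\bigr)=(1+x^\alpha)\,\sigma(x^T).
\end{equation}
The two expressions agree because $1+x^\alpha\geq0$. Let $U$ be the linear
span of these functions.

We claim that $U$ contains every polynomial of degree at most $d$ in~$h$.
For every pair as above it contains
\[
x^\alpha\sigma(x^T)=u_{\alpha,T}-\tfrac12u_{0,T}.
\]
Taking $T=\emptyset$ shows that it contains all monomials in $x$ of degree
at most~$d$. Hence it also contains
\[
x^\alpha\,|x^T|=2x^\alpha\sigma(x^T)-x^\alpha x^T.
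\]
Now take a polynomial of degree at most $d$ in $h$, substitute
$h_i=\frac12(x_i+|x_i|)$, expand, and use $|x_i|^2=x_i^2$. The result is a
linear combination of terms $x^\alpha|x^T|$ with $|\alpha|+|T|\leq d$,
which proves the claim.

Fix a letter~$a$. By the first expression in~\eqref{eq:u},
$u_{\alpha,T}(sa)$ is $\sigma$ applied to a polynomial of degree at most
$d$ in $x(sa)=Wh(s)+W'_a$. This is a polynomial of degree at most $d$
in~$h(s)$. By the claim, it is a linear combination of the values
$u_{\alpha',T'}(s)$ with coefficients independent of~$s$. The vector $u$ of
all these functions is bounded and nonnegative, so Lemma~\ref{lem:switch}
applies to it.

It remains to count the pairs. There are $\binom{n+d}{d}$ possibilities for
the monomial $x^\alpha x^T$. Given this monomial, the pair is determined by
$T$, which is a subset of its at most $\min(n,d)$ variables.
\end{proof}

The proof combines two old ideas: storing monomials, as in the product of
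automata, and moving a factor inside a maximum, as in the theorem of
\citet{henriksen} that maxima and minima of polynomials form a ring. They
yield an RNN because the terms in~\eqref{eq:u} do not raise the degree and
use only one ReLU. The first property keeps the number of neurons finite,
and the second lets the network keep pace with its input.

\section{Number of neurons}

The product of WFSAs with $n_1$ and $n_2$ states can require $n_1n_2$
states, by a rank argument. An RNN can pack many numbers into one neuron,
so it is not obvious that any such bound applies to it. The following
lemma replaces the rank argument. In both lemmas of this section, the RNN
may be unbounded and have real weights.

\begin{lemma}
\label{lem:planes}
Let $f$ be a score of an RNN with $m$ neurons, and let
$v_0,\dots,v_m\in\Sigma^*$. The vectors $(f(sv_0),\dots,f(sv_m))$ for
$s\in\Sigma^*$ lie in a finite union of affine hyperplanes of $\R^{m+1}$.
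\end{lemma}

\begin{proof}
Computing the vector from $h(s)$ takes a fixed finite number of ReLU
evaluations. Once we fix which of them are active, the vector is an affine
function of $h(s)\in\R^m$, and its image lies in a hyperplane.
\end{proof}

\begin{lemma}
\label{lem:exp}
Let $1>\lambda_1>\lambda_2>\dots>0$ be a finite or infinite sequence, and
let
\[
f(s)=c_0+\sum_{i\geq1}c_i\lambda_i^{|s|},
\]
where $c_i\neq0$ for $i\geq1$ and $\sum_i|c_i|<\infty$. If $f$ is a score
of an RNN with $m$ neurons, then the sequence has at most $m$ terms.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:planes} with $v_j=a^j$. One of the hyperplanes serves
for infinitely many strings $s=a^t$. So there is a nonzero polynomial
$\Gamma(X)=\sum_{j=0}^m\gamma_jX^j$ such that
\[
\sum_{j=0}^m\gamma_jf(a^{t+j})-c_0\Gamma(1)
=\sum_{i\geq1}c_i\Gamma(\lambda_i)\lambda_i^t
\]
takes the same value for infinitely many~$t$. Letting $t\to\infty$ shows
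that this value is~$0$. If there were a least $i$ with
$\Gamma(\lambda_i)\neq0$, then dividing by $\lambda_i^t$ and letting
$t\to\infty$ would give $c_i\Gamma(\lambda_i)=0$, a contradiction. Hence
every $\lambda_i$ is a root of~$\Gamma$.
\end{proof}

\begin{theorem}
\label{thm:lower}
For all $n,d\geq1$ there is a bounded RNN with $n$ neurons and rational
weights that has a score $f$ such that every RNN with score $f^d$ has at
least $\binom{n+d}{d}-1$ neurons.
\end{theorem}

\begin{proof}
Let $p_1,\dots,p_n$ be distinct primes. A diagonal matrix $W$ gives
$h_i(s)=p_i^{-|s|}$. Put $f=1+\sum_ih_i$. The expansion of $f^d$ has one
exponential with a positive coefficient for each monomial of degree at
most~$d$. Their bases are distinct by unique factorization, and only one
equals~$1$. Now use Lemma~\ref{lem:exp}.
\end{proof}

For a fixed alphabet, Theorem~\ref{thm:product} is therefore optimal up to
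a constant factor when $d$ is fixed, where the cost is $\Theta(n^d)$, and
when $n$ is fixed, where it is $\Theta(d^n)$.

\section{Depth}

In practice, products are fed into further layers, so we next remove depth.
A stack of recurrent layers can be flattened if the output is allowed to
arrive a few steps late \citep{turek}. A deep transition \citep{pascanu},
in which the state passes through several layers per token, is harder,
since a direct simulation falls further behind at every step. We show that
neither case requires any delay.

\begin{definition}
A \emph{PL map} is a composition of affine maps over $\K$ and
coordinatewise applications of~$\sigma$. A \emph{PL system} is a function
$x\colon\Sigma^*\to\K^n$ with $x(sa)=F_a(x(s))$ for PL maps $F_a$,
$a\in\Sigma$.
\end{definition}

We recall that the depth needed for a PL map depends only on the dimension
of its input. The appendix contains a proof that also keeps the weights
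in~$\K$.

\begin{lemma}[\citealp{wang,arora}]
\label{lem:depth}
Let $n\geq1$ and $D=\lceil\log_2(n+1)\rceil$. Every PL map on $\K^n$ can be
written as $B\circ\sigma\circ A_D\circ\dots\circ\sigma\circ A_1$ with
affine maps $A_1,\dots,A_D,B$ over~$\K$.
\end{lemma}

Thus $D$ layers suffice for any fixed number of steps of a system. We use
them to compute all possible states $D+1$ tokens ahead, and select the
right one as those tokens arrive. The idea is related to linear speed-up
\citep{hartmanis} and to look-ahead pipelining of linear filters
\citep{parhi}. A bias can only mask a bounded quantity, so the selection is
applied to differences of states.

\begin{theorem}
\label{thm:depth}
The coordinates of a PL system $x$ are scores if and only if $x(sa)-x(sb)$
is bounded over all $s\in\Sigma^*$ and $a,b\in\Sigma$. If $x$ is bounded,
they are scores of a bounded RNN.
\end{theorem}

\begin{proof}
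The condition is necessary because every RNN satisfies
$\|h(sa)-h(sb)\|_\infty\leq\|W'_a-W'_b\|_\infty$.

For the converse, let $D$ be as in Lemma~\ref{lem:depth}. For a string
$v$, let $F_v$ be the composition of the maps $F_a$ along $v$, so that
$x(uv)=F_v(x(u))$. We apply the lemma to the single PL map
$(F_v)_{v\in\Sigma^{D+1}}$ and obtain affine maps with
\[
F_v=B_v\circ\sigma\circ A_D\circ\dots\circ\sigma\circ A_1
\qquad(v\in\Sigma^{D+1}).
\]
We define three groups of functions on $\Sigma^*$ and then verify that they
form the state of an RNN.

\emph{Pipeline.} With the abbreviation $y_0=x$, let
\[
y_j(\eps)=0,\qquad y_j(sa)=\sigma\bigl(A_j(y_{j-1}(s))\bigr)
\qquad(1\leq j\leq D).
\]
Write $z_v(s)=B_v(y_D(s))$. Then
\begin{equation}
\label{eq:z}
z_v(uw)=x(uv)\qquad\text{whenever }|w|=D.
\end{equation}
Fix $v_0\in\Sigma^{D+1}$ and put $\delta_v=z_v-z_{v_0}$. We can turn $v$
into $v_0$ one letter at a time. Each change moves the state by a bounded
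amount, and the at most $D$ maps applied afterwards are Lipschitz. So
$x(uv)-x(uv_0)$ is bounded over all~$u$. By~\eqref{eq:z}, and because only
finitely many strings are shorter than $D$, some integer $M$ bounds the
absolute values of all entries of all~$\delta_v(s)$.

\emph{Indicators.} For $|w|\leq D$, let
$\mathrm{end}_w(s)=[s\text{ ends with }w]$ and $\mathrm{is}_w(s)=[s=w]$.
These satisfy $\mathrm{end}_\eps(sa)=1$, $\mathrm{is}_\eps(sa)=0$, and
\[
\mathrm{end}_{wb}(sa)=\sigma\bigl(\mathrm{end}_w(s)-[a\neq b]\bigr),\qquad
\mathrm{is}_{wb}(sa)=\sigma\bigl(\mathrm{is}_w(s)-[a\neq b]\bigr).
\]

\emph{Selection.} For $|w|=D$ and $b\in\Sigma$, let $p^\pm$ and
$q^\pm_{wb}$ vanish at $\eps$ and satisfy
\begin{align*}
p^\pm(sa)&=\sigma\bigl(\pm z_{v_0}(s)\bigr),\\
q^\pm_{wb}(sa)&=\sigma\bigl(\pm\delta_{wb}(s)
  -M(1-\mathrm{end}_w(s))-M[a\neq b]\bigr).
\end{align*}
At $sa$, the difference $q^+_{wb}-q^-_{wb}$ equals $\delta_{wb}(s)$ if $sa$
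ends with $wb$, and $0$ otherwise. So if $s=uw$ with $|w|=D$, then
\[
p^+-p^-+\sum_{v\in\Sigma^{D+1}}(q^+_v-q^-_v)
\]
takes the value $z_{wa}(s)=x(sa)$ at~$sa$. This expression therefore equals
$x$ on all strings longer than~$D$. By adding a linear combination of the
functions $\mathrm{is}_w$, we make it equal to $x$ everywhere.

We have written $x$ as a linear function of the three groups. Substitute
this for $y_0$ in the update of~$y_1$. Every update is now $\sigma$ applied
to a linear function of the previous values plus a constant, and only the
constant depends on~$a$. All initial values are nonnegative. Hence the
three groups form the state of an RNN, which is bounded if $x$ is.
\end{proof}

If the token enters a deep ReLU network only through an embedding or a
bias, then $F_a(x)=F(x,c_a)$ for one Lipschitz map $F$, and the condition
holds automatically. A deep output function can be included as further
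coordinates of~$x$. So stacked, deep-transition and deep-output ReLU
networks compute exactly the weighted languages of single-layer RNNs,
whether they are bounded or not.

\section{Gating}

We now consider networks that use both depth and products, subject to the
restriction that no product lies on a cycle.

\begin{definition}
A \emph{layered network} consists of functions
$x^j\colon\Sigma^*\to\K^{n_j}$ for $1\leq j\leq L$, with arbitrary values
at $\eps$ and with
\[
x^j(sa)=F^j_a\Bigl(x^j(s),\;P^j\bigl(x^1(sa),\dots,x^{j-1}(sa)\bigr)\Bigr),
\]
where each $F^j_a$ is a PL map and each $P^j$ is a polynomial map. Its
logits are affine functions of~$x^L$. It is \emph{bounded} if all $x^j$
are.
\end{definition}

\begin{example}
A linear attention head without its normalizing denominator computes
vectors $q,k,v$ from lower layers by PL maps, updates a matrix by
\[
S(sa)=\gamma S(s)+k(sa)\,v(sa)^\top,
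\]
and outputs $S^\top q$. These are three layers in our sense. A gated ReLU
block $x\mapsto\sigma(Ax)\odot Bx$ takes two. Hence any stack of such heads
and blocks over a token embedding, with residual connections and without
normalization, is a layered network. If every head has a decay factor
$|\gamma|<1$, as in \citet{sun}, then the stack is bounded for all choices
of the other weights, by induction on the layers.
\end{example}

\begin{theorem}
\label{thm:layered}
Let $y(s)$ be the vector of logits of a layered network.
\begin{enumerate}[label=(\alph*)]
\item If the network is bounded, then a bounded RNN has the logits $y(s)$,
  and so computes the same weighted language.
\item In general, there is a rational $\lambda>0$ such that a bounded RNN
  has the logits $\lambda^{|s|}y(s)$, and so has the same next-token
  ranking after every prefix.
\item If $|\Sigma|=1$, then an RNN has the logits $y(s)$.
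\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose that the coordinates of $x^1,\dots,x^{j-1}$ are scores of a
bounded RNN. By Theorem~\ref{thm:product}, these and the coordinates of
$P^j(x^1,\dots,x^{j-1})$ are scores of a bounded RNN with some state~$h$.
Their values at $sa$ are affine functions of $\sigma(Wh(s)+W'_a)$. Hence
$(h,x^j)$ is a bounded PL system, and Theorem~\ref{thm:depth} completes the
induction step.

(b) For a PL system $z$ and a rational $\lambda>0$, put
\[
z^{(\lambda)}(s)=\lambda^{|s|}\,(z(s),1).
\]
This is again a PL system. Indeed, if we replace every constant term $c$ in
the layers of an update map $F_a$ by $c\tau$, where $\tau$ is a new input,
we obtain a PL map $\hat F_a$ with $\hat F_a(\tau z,\tau)=\tau F_a(z)$ for
$\tau>0$. The update of $z^{(\lambda)}$ is
$(w,\tau)\mapsto\lambda(\hat F_a(w,\tau),\tau)$. Since PL maps are
Lipschitz, $z$ grows at most exponentially, and $z^{(\lambda)}$ is bounded
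for small~$\lambda$.

Take such a $\lambda$ and a polynomial map $P$ of degree at most~$d$. Then
$\lambda^{d|s|}P(z(s))$ is a polynomial in $z^{(\lambda)}(s)$. By
Theorems~\ref{thm:depth} and~\ref{thm:product}, it is an affine function of
the state $h$ of an RNN. So $P(z)$ is a linear function of the PL system
$h^{(\mu)}$ with $\mu=\lambda^{-d}$.

It follows by induction that $x^1,\dots,x^j$ are affine functions of a PL
system. If $z$ serves for the first $j-1$ layers, we apply the last
paragraph to $P^j(x^1,\dots,x^{j-1})$, which is a polynomial in $z$, and
pass to the PL system $(z,h^{(\mu)},x^j)$. In the end, $y$ is an affine
function of a PL system~$z$. Then $\lambda^{|s|}y(s)$ is a linear function
of $z^{(\lambda)}(s)$, and Theorem~\ref{thm:depth} applies for
small~$\lambda$.

(c) Over one letter, the final system $z$ from (b) satisfies the condition
of Theorem~\ref{thm:depth} trivially.
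\end{proof}

By part~(b), the output of greedy search from every prompt is reproduced
by a single-layer RNN, even for linear attention without decay. The next
example shows that the factor $\lambda^{|s|}$ cannot be omitted.

\begin{example}
Over $\Sigma=\{a,b\}$, both $|s|$ and $[s\text{ ends with }a]$ are scores.
Their product $f$ satisfies $f(sa)-f(sb)=|s|+1$. This difference is bounded
for every score, so $f$ is not one. By the last paragraph of
Section~\ref{sec:def}, some layered network computes a weighted language
that no RNN computes.
\end{example}

\section{Other nonlinearities}

Finally, we ask what else can be eliminated. In this section $\K=\R$, so
the negative results also hold for rational weights. A continuous function
$\varphi\colon\R\to\R$ is \emph{piecewise analytic} if every bounded
interval can be cut at finitely many points into open intervals on which
$\varphi$ is real-analytic. It is a \emph{spline} if the pieces are
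polynomials.

\begin{theorem}
\label{thm:spline}
Let $\varphi$ be continuous and piecewise analytic. Then $\varphi\circ f$
is a score for every score $f$ of a bounded RNN if and only if $\varphi$ is
a spline. In that case it is a score of a bounded RNN.
\end{theorem}

\begin{proof}
Let $\varphi$ be a spline. Two polynomial pieces that meet at $b_i$ differ
by a multiple of $x-b_i$. So on a bounded interval containing the values of
$f$ we have
\[
\varphi(x)=q_0(x)+\sum_{i=1}^rq_i(x)\,\sigma(x-b_i)
\]
for polynomials~$q_i$. Each $\sigma(f-b_i)$ is a coordinate of a bounded PL
system, so Theorems~\ref{thm:depth} and~\ref{thm:product} apply.

If $\varphi$ is not a spline, choose $c$ inside a piece on which it is not
a polynomial. For some $\rho>0$, the expansion
$\varphi(c+z)=\sum_kc_kz^k$ holds and converges absolutely for
$|z|\leq\rho$, and infinitely many $c_k$ are nonzero. The function
$f(s)=c+\rho2^{-|s|}$ is a score of a bounded RNN with one neuron. But
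$\varphi(f(s))=\sum_kc_k\rho^k(2^{-k})^{|s|}$ is not a score, by
Lemma~\ref{lem:exp}.
\end{proof}

Thus the squared ReLU can be eliminated between bounded layers, while
$\tanh$, the sigmoid and the softplus cannot in general. For analytic
functions, products still give approximations that are uniform over all
strings.

\begin{corollary}
Fix a bounded RNN with $n$ neurons and state $h$, and a real-analytic
function $\psi\colon\R^n\to\R$. For $0<\delta<\frac12$ there is an RNN with
$O(\log^n(1/\delta))$ neurons that has a score within $\delta$ of
$\psi(h(s))$ for all~$s$.
\end{corollary}

\begin{proof}
A function that is analytic near a compact box is approximated uniformly on
it by polynomials of degree $d$ with error $O(\rho^{-d})$, for some
$\rho>1$ \citep[see][]{trefethen}. Apply Theorem~\ref{thm:product} with
$d=O(\log(1/\delta))$.
\end{proof}

For instance, consider an ensemble that averages the next-token
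probabilities of several bounded RNNs. Its log-probabilities are analytic
in their joint state. For a fixed ensemble, a single RNN of size
polylogarithmic in $1/\delta$ therefore matches every next-token
probability within a factor $e^{2\delta}$, after prefixes of any length.

It remains to consider products on cycles, such as forget gates. For
recurrences without ReLUs we obtain an exact criterion. It covers bounded
polynomial recurrences, $\tanh$ networks, GRUs, and LSTMs with bounded
cells. We use two known facts. First, $f\colon\Sigma^*\to\R$ is computed by
a WFSA over $\R$ if and only if the functions $f_v(s)=f(sv)$,
$v\in\Sigma^*$, span a finite-dimensional space \citep{carlyle,fliess}.
Second, the ring of germs of real-analytic functions around a compact box
in $\R^n$ is Noetherian \citep{frisch}.

\begin{theorem}
\label{thm:analytic}
Let $x\colon\Sigma^*\to\R^n$ be bounded with $x(sa)=F_a(x(s))$, and let
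$f=G\circ x$, where all $F_a$ and $G$ are real-analytic on $\R^n$. Then $f$
is a score if and only if it is computed by a WFSA over~$\R$.
\end{theorem}

\begin{proof}
Suppose that the $f_v$ span a finite-dimensional space. This space consists
of bounded functions and is closed under $g\mapsto g_a$. A basis is thus a
bounded PL system with linear updates, and Theorem~\ref{thm:depth} shows
that $f$ is a score.

Conversely, let $f$ be a score of an RNN with $m$ neurons. Let $\mathcal O$
be the ring of analytic germs around a compact box containing
$x(\Sigma^*)$, and let $I$ be the ideal of germs that vanish on
$x(\Sigma^*)$. This ideal is radical and $\mathcal O$ is Noetherian, so
$I=\mathfrak p_1\cap\dots\cap\mathfrak p_r$ for prime ideals
$\mathfrak p_i$. We have $f_v=G_v\circ x$ with $G_v=G\circ F_v\in\mathcal O$.

Take any strings $v_0,\dots,v_m$. By Lemma~\ref{lem:planes}, there are
finitely many nonconstant affine functions $\ell_j$ such that
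$\prod_j\ell_j(G_{v_0},\dots,G_{v_m})\in I$. Each $\mathfrak p_i$ contains
one of the factors. So modulo $\mathfrak p_i$ and the constants, any $m+1$
of the $G_v$ are linearly dependent. Their span in
$\mathcal O/\mathfrak p_i$ therefore has dimension at most $m+1$. Since
$\mathcal O/I$ embeds in the product of these $r$ quotients, the $f_v$ span
a space of dimension at most $r(m+1)$.
\end{proof}

\begin{example}
Let $g(\eps)=y(\eps)=1$, $g(sa)=g(s)/2$ and $y(sa)=g(s)y(s)$. Then
$y(a^t)=2^{-t(t-1)/2}$, so $y(a^{t+1})/y(a^t)\to0$. Such a sequence
satisfies no nontrivial linear recurrence with constant coefficients, as
one sees by dividing by the earliest term that occurs in it. Hence $y$ is
not a score, and a single product on a cycle already yields a new weighted
language.
\end{example}

\section{Conclusion}

We have obtained the following results for single-layer ReLU RNNs:
\begin{enumerate}
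\item Products:
  \begin{enumerate}
  \item The scores of bounded RNNs are closed under pointwise product.
  \item For a fixed alphabet and degree $d$, the worst-case cost is
    $\Theta(n^d)$ neurons.
  \end{enumerate}
\item Depth and gating:
  \begin{enumerate}
  \item Additional layers and deep transitions yield no new weighted
    languages.
  \item Products between layers yield no new weighted languages if the
    activations are bounded, and no new rankings in any case.
  \end{enumerate}
\item Among continuous piecewise analytic functions, exactly the splines
  can be eliminated. A bounded analytic recurrence can be eliminated
  exactly when a WFSA computes its output.
\end{enumerate}

The model of \citet{chen} is therefore a normal form for a considerably
larger family of architectures. Within the bounded part of that family,
multiplication saves neurons but adds no weighted languages. These are
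statements about exact arithmetic, and the networks that we construct can
be very large. We do not know whether depth can be removed at polynomial
cost. We also do not know whether the product of two scores is a score when
the scores are bounded but the states behind them are not.

\appendix
\section*{Appendix}

The following is a version of the known argument for
Lemma~\ref{lem:depth}. We include it to show that rational weights suffice
when $\K=\Q$.

\begin{proof}[Proof of Lemma~\ref{lem:depth}]
Consider the functions $p-q$, where $p$ and $q$ are maxima of finitely many
affine functions over~$\K$. They are closed under sums and scalar
multiples, and also under $\sigma$, because $\sigma(p-q)=\max(p,q)-q$. So
they include every coordinate of a PL map.

Let $\ell_1,\dots,\ell_m$ be affine functions on $\K^n$ with $m\geq n+2$,
and write $M_S=\max_{i\in S}\ell_i$. There is a nonzero $c\in\K^m$ such
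that $\sum_ic_i=0$ and $\sum_ic_i\ell_i$ is constant, since these are $n+1$
homogeneous linear conditions. Replacing $c$ by $-c$ if necessary, we may
assume that the constant is nonnegative. Let $J=\{j:c_j<0\}$ and let $I$ be
its complement. Both are nonempty, and
$C=\sum_{i\in I}c_i=\sum_{j\in J}|c_j|$ is positive. Then
\[
CM_I\geq\sum_{i\in I}c_i\ell_i\geq\sum_{j\in J}|c_j|\ell_j
\geq C\min_{j\in J}\ell_j.
\]
By this inequality and the inclusion--exclusion formula for a minimum,
\[
M_I=\min_{j\in J}M_{I\cup\{j\}}
=\sum_{\emptyset\neq S\subseteq J}(-1)^{|S|+1}M_{I\cup S}.
\]
Solving for the term with $S=J$ expresses the maximum of all $m$ functions
as an integer combination of maxima of fewer of them.

By induction, every coordinate of a PL map is a linear combination of
maxima of at most $n+1$ affine functions. Repeat arguments so that each
maximum has exactly $2^D$ of them. A balanced binary tree of the gates
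\[
\max(p,q)=\sigma(p-q)+\sigma(q)-\sigma(-q)
\]
computes each maximum in $D$ layers, and we place these trees side by side.
\end{proof}

\end{document}
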